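# On the Entropy Dual of Boosting Algorithms: A Proof by One Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Li showed that the Lagrange dual of $\ell_1$ norm regularized AdaBoost is an entropy maximization problem with no duality gap. We give a short, self-contained proof. When the Lagrangian is written in terms of AdaBoost's example weights and their normalizer, it becomes a cross-entropy plus an affine function. The dual problem and an exact formula for the gap can be read from this expression, and moving weight between two weak classifiers shows that the gap closes. No duality, minimax or separation theorem is used, and neither is the convexity of the loss. The same method gives the duals of LogitBoost and of LPBoost with generalized hinge loss. We also prove a precise form of Shen and Li's theorem on the mean and variance of Gaussian margins.

## 1 Introduction

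Boosting maintains two sets of weights, one on the weak classifiers and one on the training examples. Soon after Freund and Schapire introduced AdaBoost [1], the example weights were related to entropy by Kivinen and Warmuth [2], Collins *et al.* [3], and Lebanon and Lafferty [4]. Warmuth *et al.* [5] and Shalev-Shwartz and Singer [6] later designed boosting algorithms by adding an entropy term to LPBoost. The central theorem of Shen and Li [7, Theorem 3.1] identifies entropy regularized LPBoost as the Lagrange dual of $\ell_1$ norm regularized AdaBoost. Their algorithms also rely on two accompanying facts: the optimal values agree, and the dual solution is AdaBoost's distribution on the examples.

The existing derivations draw on general convex analysis. Shen and Li quote the conjugate of log-sum-exp, Slater's theorem and the Karush–Kuhn–Tucker (KKT) conditions [8]. The extension in [9] follows the same plan. The treatments in [6], [10] use Fenchel duality. One can also combine the Gibbs variational formula with a minimax theorem, as Sutter *et al.* [11] do for a related problem.

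Two more elementary lines of work are closest to this paper. Della Pietra *et al.* [12] prove maximum entropy duality for equality constraints without the Kuhn–Tucker theorem. In the Frank–Wolfe literature, the linearization gap is known to equal a Fenchel duality gap [13, Appendix D], [14] and to vanish at a minimizer [15]. Together with the convexity and the conjugate of log-sum-exp, these two facts give the shortest earlier route to the theorem that we know.

Our ingredients are classical. The exchange of weight between two coordinates is often called Gibbs's lemma [16], and it is a form of the first-order condition used in [15]. Reading a certificate from the gradient of log-sum-exp also appears in the proof of Gordan's theorem in [17, Section 2.2]. Our contributions concern the proofs:

1. We derive the dual problem, strong duality and the optimality conditions from a single identity for the Lagrangian. The only other inputs are $\log t\le t-1$, one derivative, and the existence of a minimum on a compact set.
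2. We obtain the other two entropy duals of [7] by changing only the substitution.
3. We restate the mean–variance theorem of [7] as a limit theorem and prove it, including the uniformity needed for a conclusion about minimizers.

Throughout, inequalities between vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $e_j$ is the $j$-th unit vector. We write $\Delta_M=\{u\in\mathbb R^M:u\ge0,\ \mathbf 1^\top u=1\}$, and $\Delta_M^\circ$ for its points with all entries positive. Also $x_+=\max\{x,0\}$ and $0\log0=0$.

Section 2 sets up the problem. Section 3 proves the main theorem and then the related results. Section 4 compares the proof with earlier ones.

## 2 The Boosting Problem

Take examples $x_1,\dots,x_M$ with labels $y_i\in\{-1,+1\}$, and weak classifiers $h_1,\dots,h_N$. Put $A_{ij}=y_ih_j(x_i)$. Then $(Aw)_i$ is the unnormalized *margin* of example $i$ under classifier weights $w$, and $(A^\top u)_j$ is the *edge* of classifier $j$ under example weights $u$. We allow $A$ to be any real $M\times N$ matrix.

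For $T>0$, AdaBoost$_{\ell1}$ is the problem

$$
\min_w\ f(w)=\log\sum_{i=1}^M e^{-(Aw)_i}\qquad\text{s.t.}\quad w\ge0,\quad \mathbf 1^\top w=\tfrac1T. \tag{1}
$$

As in [7], introduce a variable $z$ with the constraint $z=-Aw$. The Lagrangian is

$$
L=\log\sum_{i=1}^M e^{z_i}-u^\top(z+Aw)-q^\top w-r\left(\mathbf 1^\top w-\tfrac1T\right). \tag{2}
$$

By definition, the Lagrange dual maximizes $\inf_{w,z}L$ over $u\in\mathbb R^M$, $r\in\mathbb R$ and $q\ge0$. The infimum is over all $w\in\mathbb R^N$ and $z\in\mathbb R^M$.

## 3 Lagrange Duals by Substitution

**Definition 3.1** (Entropy and relative entropy). For $u\in\Delta_M$ and $p\in\Delta_M^\circ$, let

$$
S(u)=-\sum_i u_i\log u_i,\qquad K(u,p)=-\sum_i u_i\log p_i-S(u).
$$

**Proposition 3.1** (Gibbs's inequality). *We have $K(u,p)\ge0$, with equality exactly when $u=p$.*

*Proof.* Since $\log t\le t-1$, with equality only at $t=1$,

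$$
-K(u,p)=\sum_{u_i>0}u_i\log\frac{p_i}{u_i}\le\sum_{u_i>0}(p_i-u_i)\le0,
$$

and both inequalities are tight exactly when $u=p$. ∎

**Theorem 3.1.** *The Lagrange dual of AdaBoost$_{\ell1}$ is the Shannon entropy maximization problem*

$$
\max_{u,r}\ \frac rT+S(u)\qquad\text{s.t.}\quad A^\top u\le-r\mathbf 1,\quad u\in\Delta_M. \tag{3}
$$

*Problems (1) and (3) attain their optimal values, and these values are equal. Feasible points $w$ and $(u,r)$ are both optimal if and only if*

$$
u_i=\frac{e^{-(Aw)_i}}{\sum_l e^{-(Aw)_l}}\ \text{ for all }i,\qquad (A^\top u)_j=-r\ \text{ whenever }w_j>0. \tag{4}
$$

*Proof.* Every $z\in\mathbb R^M$ can be written uniquely as

$$
z_i=c+\log p_i,\qquad c\in\mathbb R,\quad p\in\Delta_M^\circ,
$$

namely with $c=\log\sum_i e^{z_i}$ and $p_i=e^{z_i-c}$. Substituting into (2) gives

$$
L=\frac rT-\sum_i u_i\log p_i+c\,(1-\mathbf 1^\top u)-(A^\top u+q+r\mathbf 1)^\top w. \tag{5}
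$$

*The dual problem.* In (5), the variables $c$, $w$ and $p$ vary independently. Since $c$ and $w$ are free, the infimum is $-\infty$ unless $\mathbf 1^\top u=1$ and $q=-A^\top u-r\mathbf 1$. Assume both equalities.

If some $u_i<0$, let $p_i\to0$ with the other entries equal to one another; again $L\to-\infty$. Otherwise $u\in\Delta_M$ and $L=r/T+S(u)+K(u,p)$. The last term is nonnegative and tends to $0$ as $p\to u$, so the infimum is $r/T+S(u)$. The condition $q\ge0$ now gives (3).

*The gap.* Let $w$ and $(u,r)$ be feasible, and put $z=-Aw$ and $q=-A^\top u-r\mathbf 1\ge0$. Then (2) reads $L=f(w)-q^\top w$. Comparing with (5),

$$
f(w)-\Big(\frac rT+S(u)\Big)=K(u,p)+q^\top w. \tag{6}
$$

Both terms on the right are nonnegative, and both vanish exactly when (4) holds. It therefore remains only to find one feasible pair for which they vanish.

*Closing the gap.* Let $w$ minimize the continuous function $f$ on the compact feasible set of (1), and let $p$ correspond to $z=-Aw$. Take $u=p$, so that $K(u,p)=0$. Choose a classifier $k$ of largest edge and put $r=-(A^\top u)_k$. Then $q\ge0$ and $q_k=0$, so $(u,r)$ is feasible. Moreover,

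$$
\frac{\partial f}{\partial w_j}(w)=-(A^\top p)_j=q_j+r.
$$

If $w_j>0$, then $w+t(e_k-e_j)$ is feasible for $0\le t\le w_j$. The derivative of $f$ along this segment at $t=0$ is $-q_j$, so minimality forces $q_j=0$. Hence $q^\top w=0$. ∎

This completes the proof of the main theorem. The subsections below treat the related results of [7].

### 3.1 Connection with LPBoost and the minimax theorem

The optimal values of hard-margin LPBoost and of its dual are

$$
\alpha=\max_{v\in\Delta_N}\min_i(Av)_i,\qquad \beta=\min_{u\in\Delta_M}\max_j(A^\top u)_j.
$$

Since $\min_i(Av)_i\le u^\top Av\le\max_j(A^\top u)_j$, we have $\alpha\le\beta$. Now take optimal $w$ and $(u,r)$ in Theorem 3.1, and put $v=Tw\in\Delta_N$. Proposition 3.1 with uniform $p$ gives $S(u)\le\log M$. Thus

$$
-\alpha\le-\min_i(Av)_i\le Tf(w)=r+TS(u)\le-\beta+T\log M.
$$

Letting $T\to0$ gives $\alpha=\beta$. So LPBoost duality, which is von Neumann's minimax theorem, is a consequence of the proof above.

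### 3.2 The dual of LogitBoost

LogitBoost replaces $\log\sum_i e^{z_i}$ by $\sum_i\log(1+e^{z_i})$ in (1) and (2).

**Theorem 3.2.** *The Lagrange dual of $\ell_1$ norm regularized LogitBoost is*

$$
\max_{u,r}\ \frac rT-\sum_i\big[u_i\log u_i+(1-u_i)\log(1-u_i)\big]\qquad\text{s.t.}\quad A^\top u\le-r\mathbf 1,\quad 0\le u\le\mathbf 1.
$$

*The two optimal values are attained and equal. At optimality, $u_i=1/(1+e^{(Aw)_i})$.*

Replacing $u$ by $-u$ gives the form in [7, Theorem 3.2].

*Proof.* Substitute $z_i=\log p_i-\log(1-p_i)$ with $p_i\in(0,1)$. Then

$$
L=\frac rT-\sum_i\big[u_i\log p_i+(1-u_i)\log(1-p_i)\big]-(A^\top u+q+r\mathbf 1)^\top w.
$$

Each summand is the two-point case of the sum in (5), for the pairs $(u_i,1-u_i)$ and $(p_i,1-p_i)$. Taking infima as before gives the stated dual. It also gives (6), with binary entropies and with $K$ replaced by a sum of $M$ two-point relative entropies. Again $\partial f/\partial w_j=-(A^\top p)_j$, so the choice $u=p$ and the same exchange close the gap. ∎

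### 3.3 The dual of LPBoost with generalized hinge loss

Fix $D>0$ and $a,b>1$ with $1/a+1/b=1$. After eliminating the slack variables, soft-margin LPBoost with exponent $a$ is

$$
\min_{w\in\Delta_N,\ \varrho\in\mathbb R}\ -\varrho+D\sum_i(\varrho+z_i)_+^a,\qquad z=-Aw. \tag{7}
$$

Its Lagrangian is (2) with this loss and $T=1$.

**Proposition 3.2.** *With $\kappa=(aD)^{1-b}/b$, the Lagrange dual of (7) is*

$$
\max_{u,r}\ r-\kappa\sum_i u_i^b\qquad\text{s.t.}\quad A^\top u\le-r\mathbf 1,\quad u\in\Delta_M.
$$

*The two optimal values are attained and equal.*

Up to an additive constant, the second term is a positive multiple of the Tsallis entropy $(1-\sum_i u_i^b)/(b-1)$.

*Proof.* Substitute $z_i=\xi_i-\varrho$ with $\xi\in\mathbb R^M$. Then

$$
L=r+\sum_i\big[D(\xi_i)_+^a-u_i\xi_i\big]-\varrho(1-\mathbf 1^\top u)-(A^\top u+q+r\mathbf 1)^\top w.
$$

The $i$-th bracket is unbounded below if $u_i<0$. Otherwise it is a differentiable convex function of $\xi_i$ with minimum $-\kappa u_i^b$, attained wherever $u_i=aD(\xi_i)_+^{a-1}$. Since $\varrho$ and $w$ are free, this gives the dual.

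The objective of (7) tends to $+\infty$ as $|\varrho|\to\infty$, uniformly in $w\in\Delta_N$, so it has a minimizer. At that point put $u_i=aD(\xi_i)_+^{a-1}$. The derivative in $\varrho$ vanishes, which gives $\mathbf 1^\top u=1$. The derivative in $w_j$ is $-(A^\top u)_j$. Choosing $r$ and $q$ as in Theorem 3.1, the exchange gives $q^\top w=0$. Hence $L$ equals both the primal and the dual objective at this feasible pair. ∎

### 3.4 AdaBoost$_{\ell1}$ trades the mean of Gaussian margins against their variance

Shen and Li [7, Theorem 3.3] state that, if the margins are Gaussian, AdaBoost$_{\ell1}$ approximately maximizes their mean minus half their variance. Their argument regards the margins as a random sample and lets its size grow. We state the result in that model, writing $f_M$ for the objective (1) on the first $M$ examples.

**Theorem 3.3.** *Let the rows $A_1,A_2,\dots$ be independent and identically distributed, with $N$ and $T$ fixed. If $w$ is feasible and the margin $A_1w$ is Gaussian with mean $\mu(w)$ and variance $s(w)^2$, then almost surely*

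$$
\log M-f_M(w)\ \longrightarrow\ J(w)=\mu(w)-\tfrac12s(w)^2. \tag{8}
$$

*If the margin is Gaussian for every feasible $w$, then almost surely the convergence is uniform, and any minimizers $w_M$ of $f_M$ satisfy $J(w_M)\to\max J$.*

In the notation of [7], $\mu=\bar\varrho/T$ and $s=\sigma/T$.

*Proof.* By the strong law of large numbers and completing the square, almost surely

$$
Z_M(w):=\frac1M\sum_{i=1}^M e^{-A_iw}\ \longrightarrow\ \frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-\mu-st-t^2/2}\,dt=e^{-\mu+s^2/2}.
$$

Taking logarithms gives (8).

For the second claim, let $B_i=\max_j|A_{ij}|$. Each $A_{1j}$ is Gaussian (take $w=e_j/T$), so $B_1e^{B_1/T}$ is integrable. On the feasible set, $Z_M$ is Lipschitz in the $\ell_1$ norm with constant $M^{-1}\sum_{i\le M}B_ie^{B_i/T}$. By the strong law, these constants are almost surely bounded.

Almost surely, $Z_M$ also converges to the continuous function $e^{-J}$ on a countable dense subset. By compactness and the common Lipschitz bound, it converges uniformly. The limit is bounded away from zero, so $\delta_M=\max_w|\log M-f_M(w)-J(w)|\to0$. Finally, $J(w_M)\ge\max J-2\delta_M$. ∎

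Gaussianity is a hypothesis here, as it is in [7, Theorem 3.3]. For finitely many binary classifiers it is an idealization, because the margins are bounded. We neither use nor assert the central limit heuristic offered for it in [7, Lemma 3.1].

## 4 Discussion and Conclusion

The table lists what each route uses for the three parts of Theorem 3.1.

| Route | Form of the dual | Equal optimal values | Optimality conditions |
|---|---|---|---|
| Lagrange [7], [9] | conjugate of the loss | convexity and Slater's theorem | KKT conditions |
| Fenchel [6], [10] | conjugates of the loss and the constraint | Fenchel's duality theorem | subdifferential conditions |
| Frank–Wolfe, assembled from [13]–[15] | conjugates of the loss and the constraint | convexity, equality of the two gaps, first-order condition | equality case of Fenchel–Young |
| This paper | identity (5) | identity (5) and one exchange | identity (5) |

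Compared with the first two routes, the proof removes the general duality theorem and its constraint qualification, and puts one derivative in their place.

Compared with the third route the saving is smaller, since both end with a first-order condition. That route needs the conjugate of log-sum-exp, its convexity, the Fenchel–Young equality at a gradient, and a translation from the Fenchel dual to the Lagrange dual. Here the substitution $z_i=c+\log p_i$ and the one-line Proposition 3.1 do the work of all four.

The substitution also accounts for the shape of the dual. The free variable $w$ produces the edge constraints, the free variable $c$ produces the normalization of $u$, and the cross-entropy in $p$ produces the entropy. In LPBoost the margin parameter plays the role of $c$. LogitBoost has no such variable, which is why its example weights need not sum to one.
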